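# The One-Bit Exception

Claude

*Autonomous unpublished manuscript*

### When Bounded Memory Reaches the Kesten–Stigum Threshold on Galton–Watson Trees

## Abstract

Belief propagation recovers information about the root of a broadcast process on a tree whenever the signal-to-noise ratio $\lambda$ exceeds one, the Kesten–Stigum threshold. It does so with real-valued messages. Evans, Kenyon, Peres and Schulman conjectured that no recursive algorithm with a bounded message alphabet reaches this threshold, and Jain, Koehler, Liu and Mossel proved this on regular trees. However, the trees that describe sparse random graphs are random and have unbounded degrees. We decide the question for every supercritical Galton–Watson tree. If the offspring law has a finite moment of some order $p>1$, the threshold for $L$ symbols is $\lambda=1+\Theta(L^{-2})$, even for algorithms tailored to the realized tree. For every other offspring law, the conjectured gap disappears: one-bit messages reach the Kesten–Stigum threshold without knowing the tree.

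## 1 Introduction

*Broadcasting on trees* is a basic model of inference about a hidden variable from many distant, correlated observations. A random sign is placed at the root and copied down each edge with some noise, and one must estimate it from the signs at a deep level. The model underlies ancestral reconstruction in phylogenetics and community detection in sparse graphs (Evans et al., 2000; Mossel et al., 2015). If vertices have $d$ children on average and each edge has correlation $\theta$, the threshold for reconstruction is $\lambda:=d\theta^2=1$ (Kesten & Stigum, 1966; Bleher et al., 1995; Evans et al., 2000). *Belief propagation* attains this *Kesten–Stigum* (KS) threshold by passing posterior means up the tree.

An implementation can only pass messages from a finite alphabet. Evans et al. (2000) conjectured that any such restriction moves the threshold. Jain et al. (2019) proved the conjecture on the $d$-ary tree, for rules that are constant on each level. With $L$ symbols, they place the shift between $L^{-C_d}$ and $L^{-c_d}$ for some positive exponents. Their proof follows a single message distribution from level to level and uses the fixed degree to control its fourth moment. *It does not cover the random trees that arise in community detection*, where degrees are unbounded and sibling subtrees can carry very different amounts of information.

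In this paper, we determine exactly which Galton–Watson trees satisfy the conjecture. Writing $D$ for the number of children, there are two cases.

- If $\mathbb E D^p<\infty$ for some $p>1$, the threshold for $L$ symbols is $\lambda=1+\Theta(L^{-2})$.
- Otherwise, *one bit reaches the KS threshold*.

The impossibility result allows every vertex its own rule, chosen with knowledge of the whole tree. Our algorithms use only the height and the degree of a vertex. The second case includes laws with finite mean, for which the KS threshold is nontrivial.

The main tool is *an inequality for a single vertex that holds for all degrees, all rules and all incoming message laws*. It uses a Stein discrepancy to charge each merge of beliefs for the resolution it consumes. The charge is small when one child dominates the others. Our one-bit algorithm exploits this exception: it relays rare messages for many levels, and merges them only at vertices of very large degree.

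**Other related work.** Mossel (1998) proved the conjecture for a fixed symmetric one-bit rule on periodic trees. We take from Jain et al. (2019) the idea that nearly lossless merging makes beliefs Gaussian, which a law with $L$ atoms cannot be. They also observe that an OR gate is nearly lossless on rare inputs, and they show that alternating lossy and lossless steps cannot reach the threshold on regular trees. We show that such an alternation succeeds when degrees are heavy-tailed. Our discrepancy comes from the zero-bias transformation of Goldstein & Reinert (1997), whose contraction under averaging was applied to hierarchical recursions by Goldstein (2004). Gu et al. (2020) use quantized recursions to bound the performance of exact belief propagation near the threshold. Moitra et al. (2020) study circuits that may read each leaf many times.

## 2 Background

### 2.1 Message Passing on Random Trees

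**Broadcast process.** Let $T$ be a Galton–Watson tree with root $o$, offspring variable $D\in\{0,1,2,\dots\}$ and mean $d\in(1,\infty]$. The spin $\sigma_o$ is uniform on $\{\pm1\}$. Independently across edges, a child copies the spin of its parent with probability $(1+\theta)/2$ and flips it otherwise, where $\theta\in(0,1]$. We write $\lambda=d\theta^2$ and $\theta_{\mathrm{KS}}=d^{-1/2}$, which is $0$ if $d=\infty$. For almost every infinite $T$, this is the threshold for unrestricted algorithms (Lyons, 1990; Evans et al., 2000).

**Schemes.** An *$L$-symbol scheme* of depth $n$, with $L\ge2$, assigns a message $M_u\in\{1,\dots,L\}$ to each vertex of depth at most $n$. A vertex of depth $n$, called a *leaf*, computes its message from its spin. Every other vertex computes it from the list of its children's messages, which may be empty. Rules may use independent randomness. The estimate $\hat\sigma\in\{\pm1\}$ is a function of $M_o$, and the *advantage* of the scheme is $\mathbb E[\sigma_o\hat\sigma]$. The *height* of a vertex is $n$ minus its depth.

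- In an *aware* scheme, the rules and the decoder may depend on the vertex and on all of $T$. We write $\operatorname{adv}_n(T)$ for the best advantage given $T$.
- In an *oblivious* scheme, the rule at a vertex depends only on its height and its number of children, and the decoder does not see $T$.

A class of schemes *reconstructs* if its best advantage, averaged over $T$, has positive liminf as $n\to\infty$. We write $\theta_L^{\mathrm{aw}}\le\theta_L^{\mathrm{obl}}$ for the infima of the values of $\theta$ at which the two classes reconstruct. Both classes reconstruct at $\theta=1$, by computing whether some leaf has spin $+1$.

### 2.2 Beliefs and Discrepancies

**Beliefs.** The *belief* of an observation $Y$ about a uniform spin $\sigma$ is $X=\mathbb E[\sigma\mid Y]$. It is centered, and we write $v(X)=\mathbb EX^2$. Given $\sigma$, the law of $Y$ has density $1+\sigma X$ with respect to its marginal law. The best advantage available from $Y$ is $\mathbb E|X|$, and
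$$v(X)\le \mathbb E|X|\le v(X)^{1/2}.$$
We set $X_u=\mathbb E[\sigma_u\mid M_u]$. The tree is held fixed for aware schemes and averaged out for oblivious ones. The belief of $M_u$ about the spin of the parent of $u$ is $\theta X_u$.

**Dilution.** Keeping a message with probability $t$, and otherwise replacing it by a fresh sample from its marginal law, turns the belief $X$ into $tX$. A vertex can therefore simulate a smaller $\theta$ by diluting its inputs. Hence reconstruction is monotone in $\theta$ for both classes.

**Merging.** Take two observations that are independent given the spin. Let $a,b$ be *independent* variables distributed as their beliefs, with $|b|<1$. By Bayes' rule, the belief $a\oplus b$ of the pair has the law given by
$$\mathbb E\,h(a\oplus b)=\mathbb E\left[(1+ab)\,h\Big(\frac{a+b}{1+ab}\Big)\right].\tag{1}$$
If the children of $u$ have beliefs $X_1,\dots,X_k$, the belief of all their messages about $\sigma_u$ is thus $B=\theta X_1\oplus\dots\oplus\theta X_k$. Whatever the rule at $u$, we have $X_u=\mathbb E[B\mid M_u]$.

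**Stein discrepancy.** For a bounded centered variable $X$, let
$$\mathcal Z(X)=\sup_f\ \mathbb E\big[Xf(X)-v(X)f'(X)\big]\ \ge 0,$$
where $f$ ranges over the functions whose derivative is $1$-Lipschitz. Adding an affine function to $f$ changes nothing, so we may assume $f(0)=f'(0)=0$. This quantity is $v(X)$ times the Wasserstein distance between $X$ and its zero-bias transform, and it measures how far $X$ is from being Gaussian.

## 3 Paying for Merges

The usual proof of the KS bound uses $v(X_u)\le\theta^2\sum_i v(X_i)$. We would like to show that a finite alphabet loses a fixed fraction of the right-hand side at each vertex. This is false, because coarse messages and rare messages can both be merged almost without loss. We therefore amortize the loss with a potential that gives such messages extra credit.

### 3.1 A Potential for Beliefs

The discrepancy detects both coarse and rare messages.

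**Lemma 3.1** (Discrepancy). *Let $X$ be bounded and centered, with variance $v$.*

1. *We have $\mathcal Z(tX)=t^3\mathcal Z(X)$ for $t>0$, and $\mathcal Z$ is subadditive over independent sums.*
2. *We have $\big|\mathcal Z(X)-\tfrac12\mathbb E|X|^3\big|\le v^{3/2}$.*
3. *If $X$ takes at most $L$ values, then $\mathcal Z(X)\ge v^{3/2}/(2L)$.*

*(Proof in Appendix A.)*

For a parameter $\eta\in(0,1]$, we define the potential
$$F(X)=\big(v(X)^{3/2}+\eta\,\mathcal Z(X)\big)^{2/3}\ \ge\ v(X).$$
Adding independent beliefs of comparable size shrinks $\mathcal Z$ relative to $v^{3/2}$. The outgoing message must nevertheless satisfy item 3 again. We show that raising the relative discrepancy by $1/L$ costs a relative variance of order $1/L^2$, which leads to the following inequality.

**Lemma 3.2** (One vertex). *Let $\theta<1$, $\kappa=1/(1-\theta)$ and $\varepsilon=\eta/(9L)$. Suppose that the children of $u$ have beliefs $X_1,\dots,X_k$, each taking at most $L$ values. Then, for every rule at $u$,*
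$$F(X_u)\le\theta^2e^{40\kappa^2\eta^2}\Big[(1-\varepsilon)\sum_iF(X_i)+\varepsilon\max_iF(X_i)\Big].$$
*(Proof in Appendix B.)*

The gain $\varepsilon$ is linear in $\eta$, while the error is quadratic. We will take $\eta$ to be a small multiple of $1/L$.

### 3.2 Impossibility Guarantees

Define a discounted count of the leaves by setting $G_u=1$ at depth $n$ and
$$G_u=(1-\varepsilon)\sum_{i\text{ child of }u}G_i+\varepsilon\max_{i\text{ child of }u}G_i\tag{2}$$
at smaller depths, with an empty maximum equal to $0$. Write $G_n^\varepsilon(T)=G_o$.

**Theorem 3.3** (Arbitrary trees). *With the notation of Lemma 3.2, every locally finite rooted tree $T$ satisfies*
$$\operatorname{adv}_n(T)^2\le 2\big(\theta^2e^{40\kappa^2\eta^2}\big)^n\,G_n^\varepsilon(T).$$

This improves on the KS bound when $G_n^\varepsilon$ grows more slowly than the number of leaves, by a rate proportional to $\varepsilon$. A weak moment condition ensures that it does.

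**Assumption 1** (A moment beyond the mean). There is $p>1$ with $\mathbb ED^p<\infty$.

**Theorem 3.4** (Memory gap). *Under Assumption 1, there is $c>0$, depending only on the law of $D$, with the following property. For every $L\ge2$, if $\lambda<1+c/L^2$, then $\mathbb E\operatorname{adv}_n(T)\to0$ exponentially fast.*

Both theorems are proved in Appendix C.

## 4 Approaching the Threshold

**Quantizing the update.** Under Assumption 1, the natural algorithm matches Theorem 3.4. Each vertex computes the exact belief $B$ from its inputs and rounds it to one of $L$ points. The moment assumption keeps the tails of $B$ light enough for the rounding to lose only an $O(L^{-2})$ fraction of the variance. The algorithm also tolerates arbitrarily noisy leaves.

**Theorem 4.1** (Quantized updates). *Under Assumption 1, there is $C<\infty$, depending only on the law of $D$, with the following property. Let $L\ge2$ and $\lambda\ge1+C/L^2$. There is $\xi>0$ such that, for every $\zeta\in(0,1]$, an oblivious $L$-symbol scheme has advantage at least $\xi$ for all large $n$, even if each leaf sees only an independently flipped copy of its spin with correlation $\zeta$.* *(Proof in Appendix D.)*

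**Merging only at hubs.** With heavy tails, a different algorithm becomes available. It repeats a cycle of $m+1$ levels.

> **Relay**, for $m$ levels: send $1$ if one of the first $K$ children sent $1$. Otherwise send $0$.
>
> **Vote**, for one level: send $1$ if there are at least $k$ children and the number of ones among the first $k$ exceeds its mean. Otherwise send $0$.

After a vote, ones have frequency about $\pi=\mathbb P(D\ge k)$. For large $K$, each relay multiplies this frequency by nearly $d$ and the bias of a one by nearly $\theta$. Relaying can therefore continue until $d^m\approx1/\pi$. The next vote restores a constant bias if $k\theta^{2m}$ is large. When $\pi\approx k^{-p}$, this condition becomes $d\theta^{2p}>1$.

**Theorem 4.2** (One bit). *Let $p\ge1$ satisfy $\mathbb ED^p=\infty$. If $d\theta^{2p}>1$, then an oblivious two-symbol scheme reconstructs.* *(Proof in Appendix E.)*

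## 5 The Dichotomy

The previous two sections cover every offspring law.

**Theorem 5.1** (Dichotomy). *Let $D$ have mean $d\in(1,\infty]$.*

1. *If Assumption 1 holds, there are $c,C\in(0,\infty)$ such that, for all $L\ge2$,*
$$1+\frac c{L^2}\ \le\ d\,(\theta_L^{\mathrm{aw}})^2\ \le\ d\,(\theta_L^{\mathrm{obl}})^2\ \le\ 1+\frac C{L^2}.$$
2. *Otherwise, $\theta_L^{\mathrm{aw}}=\theta_L^{\mathrm{obl}}=\theta_{\mathrm{KS}}$ for all $L\ge2$.*

*In both cases, $\inf\{\theta:\liminf_n\operatorname{adv}_n(T)>0\}=\theta_L^{\mathrm{aw}}$ for almost every infinite $T$.* *(Proof in Appendix F.)*

**Heavy tails.** The law $\mathbb P(D=k)\propto(k\log k)^{-2}$, $k\ge2$, has finite mean and falls under the second case. If $\mathbb P(D\ge k)\asymp k^{-\alpha}$ with $\alpha>1$, the first case applies, and Theorem 4.2 adds that $d(\theta_2^{\mathrm{obl}})^2\le d^{1-1/\alpha}$. At a fixed mean, the one-bit gap thus tends to zero as $\alpha\downarrow1$.

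**Block models.** Give $N$ vertices independent uniform labels $\sigma_i\in\{\pm1\}$, and join $i$ and $j$ with probability $d(1+\theta\sigma_i\sigma_j)/N$, where $1<d<\infty$. Each vertex receives a noisy copy of its label with correlation $\zeta$, used only to initialize its outgoing messages. An *$n$-round non-backtracking algorithm* recomputes the message $i\to j$ from the previous messages sent to $i$ by its neighbors other than $j$. In round $n$, each vertex estimates its label from all its incoming messages. Rules depend on the round and the degree. The *overlap* is $\lim_{N\to\infty}\mathbb E[N^{-1}\sum_i\sigma_i\hat\sigma_i]$.

**Corollary 5.2** (Block models). *There are $c,C>0$, depending only on $d$, such that the following holds for $L$-symbol messages. If $\lambda<1+c/L^2$, the best $n$-round overlap tends to zero as $n\to\infty$, even for $\zeta=1$. If $\lambda\ge1+C/L^2$, there is $\xi>0$ such that, for every $\zeta>0$, overlap $\xi$ is attainable for all large $n$.*

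*Proof.* For fixed $n$, the labeled depth-$n$ neighborhood of a vertex converges in total variation to the broadcast process on a Poisson$(d)$ tree (Mossel et al., 2015). On that tree, these algorithms are the oblivious schemes with noisy leaves. Apply Theorems 3.4 and 4.1. ∎

## 6 Conclusion

On Galton–Watson trees, bounded memory falls short of the KS threshold exactly when the offspring law has a finite moment of order greater than one. The gap then has order $L^{-2}$, whether or not the algorithm knows the tree. For all other laws, one bit suffices.

**Future work.** Our schemes change their rule with the height, as in the model of Jain et al. (2019). We have not determined the thresholds for a single rule shared by all levels. We also leave open the leading constant in the first case, and the extension to channels other than the binary symmetric one.

# Appendix

## A Preliminaries on Discrepancies and Merges

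### A.1 Proof of Lemma 3.1

*Item 1.* For scaling, replace $f(y)$ by $t^{-2}f(ty)$. For an independent sum $S=\sum_ia_i$, write
$$\mathbb E[Sf(S)-v(S)f'(S)]=\sum_i\mathbb E[a_if(S)-v(a_i)f'(S)].$$
The test class is invariant under translation. Conditioning on $S-a_i$ therefore bounds the $i$-th term by $\mathcal Z(a_i)$.

*Item 2.* For the upper bound, use $|f(y)|\le y^2/2$, $|f'(y)|\le|y|$ and $\mathbb E|X|\le\sqrt v$. For the lower bound, take $f(y)=y|y|/2$.

*Item 3.* Let $\tau(t)=\mathbb E[X\mathbf 1_{X>t}]$. Since $X$ is centered, $0\le\tau\le\mathbb E|X|/2\le\sqrt v/2$. Fubini's theorem gives $\mathbb E[Xf(X)]=\int f'\tau$, and in particular $\int\tau=v$.

Let $f'(t)$ be the distance from $t$ to the support of $X$. Then $f'(X)=0$, and the set $\{f'\le r\}$ has length at most $2Lr$. Hence
$$\mathcal Z(X)\ge\int_0^\infty\!\!\int_{\{f'>r\}}\tau(t)\,dt\,dr\ge\int_0^{\sqrt v/L}(v-\sqrt v\,Lr)\,dr=\frac{v^{3/2}}{2L}.\qquad∎$$

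### A.2 Bayes' Rule versus Addition

We call a function *regular* if it has a locally Lipschitz derivative. Bounds on its second derivative are meant almost everywhere.

**Lemma A.1.** *Let $a,b$ be independent and centered, with $|a|\le1$ and $|b|\le\theta<1$. Then*
$$(1-\theta)\,v(a)v(b)\ \le\ v(a)+v(b)-v(a\oplus b)\ \le\ 2v(a)v(b).\tag{3}$$
*Moreover, let $h$ be regular and convex, and put $\chi(y)=\int_0^yt\,h''(t)\,dt$. Then*
$$\mathbb Eh(a\oplus b)\le\mathbb Eh(a+b)+\mathbb E\big[\,|ab|\min\{\chi(a),\chi(b)\}\big].\tag{4}$$

*Proof.* By (1) and the identity $\frac1{1+z}=1-z+\frac{z^2}{1+z}$,
$$v(a\oplus b)=\mathbb E\frac{(a+b)^2}{1+ab}=v(a)+v(b)-2v(a)v(b)+\mathbb E\Big[a^2b^2\,\frac{(a+b)^2}{1+ab}\Big].$$
Since $|a+b|\le1+ab\le1+\theta$, the last fraction lies in $[0,1+\theta]$. This gives (3).

Now put $z=(a+b)/(1+ab)$, so that $a+b=z+abz$. Convexity gives $h(a+b)\ge h(z)+abz\,h'(z)$. As $\chi(z)=zh'(z)-h(z)+h(0)$, we obtain
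$$(1+ab)h(z)-h(a+b)\le ab\,\big(h(0)-\chi(z)\big).$$
The variables $ab$, $ab\chi(a)$ and $ab\chi(b)$ all have mean zero, so
$$\mathbb Eh(a\oplus b)-\mathbb Eh(a+b)\le\mathbb E\big[ab\,(\chi(a)+\chi(b)-\chi(z))\big].$$
The function $\chi$ is nonnegative, and on each half-line it is nondecreasing in $|y|$. Also $z-a=b(1-a^2)/(1+ab)$, and symmetrically for $z-b$.

If $ab<0$, then $z$ lies between $a$ and $b$. Thus $\chi(z)\le\max\{\chi(a),\chi(b)\}$ and the integrand is nonpositive.

If $ab>0$, then $z$ has the sign of $a$ and $b$ and is at least as large as both in absolute value. Thus $\chi(z)\ge\max\{\chi(a),\chi(b)\}$ and the integrand is at most $ab\min\{\chi(a),\chi(b)\}$. ∎

## B Proof of Lemma 3.2: The Cost of One Vertex

The argument has four parts.

1. We compare the outgoing belief with an independent sum, up to errors controlled by the lost variance.
2. We apply this comparison to the test functions that define $\mathcal Z$.
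3. We show that the lost variance pays for any increase of $\eta\mathcal Z$, up to order $\eta^2$.
4. We use the finite alphabets of the children to obtain the gain $\varepsilon$.

**Notation.** Let $a_1,\dots,a_k$ be independent, with $a_i$ distributed as $\theta X_i$. Put
$$S=\sum_ia_i,\qquad V=v(S),\qquad s=\sqrt V,\qquad X=X_u,\qquad x=v(X),\qquad \ell=V-x.$$
If $V=0$, then $X=0$ and there is nothing to prove, so assume $V>0$. Let $B_0=0$, $B_j=B_{j-1}\oplus a_j$ and $w_j=v(B_j)$. Define
$$\Gamma=\sum_jw_{j-1}v(a_j),\qquad\Gamma_3=\sum_jw_{j-1}\mathbb E|a_j|^3.$$
Summing (3) gives $w_j\le V$ and $(1-\theta)\Gamma\le V-w_k$. Since $X$ is a conditional expectation of $B_k$, we have $x\le w_k$. Therefore
$$0\le\ell\le V,\qquad\Gamma_3\le\Gamma\le\kappa\ell,\qquad\Gamma_3\le V\sum_j\mathbb E|a_j|^3.\tag{5}$$

**Part 1: Comparison with the sum.** Let $\varphi$ be regular, with $-H\le\varphi''(y)\le H+3|y|$ for some $H\ge0$. We claim that
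$$\mathbb E\varphi(X)\le\mathbb E\varphi(S)+\tfrac12H\ell+\big(H+\tfrac32s\big)\Gamma+\Gamma_3.\tag{6}$$
The function $h(y)=\varphi(y)+Hy^2/2$ is convex. So is $h_j(y)=\mathbb Eh(y+a_{j+1}+\dots+a_k)$, which satisfies $h_j''(y)\le2H+3s+3|y|$. Its function $\chi$ in Lemma A.1 is at most $(H+\frac32s)y^2+|y|^3$.

We apply (4), using $\min(|a|,|b|)^2\le|ab|$ and $\min(|a|,|b|)^3\le|a|b^2$. This yields
$$\mathbb Eh_j(B_j)\le\mathbb Eh_{j-1}(B_{j-1})+w_{j-1}\Big[\big(H+\tfrac32s\big)v(a_j)+\mathbb E|a_j|^3\Big].$$
Summing over $j$ and applying Jensen's inequality,
$$\mathbb Eh(X)\le\mathbb Eh(B_k)\le\mathbb Eh(S)+\big(H+\tfrac32s\big)\Gamma+\Gamma_3.$$
Subtracting the quadratic part of $h$ gives (6).

**Part 2: The discrepancy.** We claim that
$$\mathcal Z(X)\le\sum_i\mathcal Z(a_i)+10\kappa V\sqrt\ell+\Gamma_3.\tag{7}$$
Fix a test function $f$ with $f(0)=f'(0)=0$, and parameters $R,r>0$.

We first change $f$ in the tails. Let $g$ be the test function that agrees with $f$ on $[-R,R]$ and has $g''(y)=\operatorname{sgn}(y)$ elsewhere. The difference $e=g-f$ vanishes on $[-R,R]$ and satisfies $0\le\operatorname{sgn}(y)e''(y)\le2$. Thus $ye(y)\ge0$ and $e'(y)\le2(|y|-R)_+\le y^2/(2R)$. Since also $|g'(y)|\le|y|$,
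$$\mathbb E[Xf(X)-xf'(X)]\le\mathbb E[Xg(X)-Vg'(X)]+\frac{V^2}{2R}+\ell s.\tag{8}$$

The second derivative of $yg(y)$ is $2g'(y)+yg''(y)$, which is at most $3|y|$ in absolute value. For $|y|>R$, we have $g'(y)\ge-R$ and $yg''(y)=|y|$. This second derivative is therefore at least $-3R$ everywhere.

Next, let $\psi(y)$ be the average of $g'$ over $[y-r,y+r]$. Then $|\psi-g'|\le r/2$ and $|\psi''|\le1/r$. Hence (6) applies to $\varphi(y)=yg(y)-V\psi(y)$ with $H=3R+V/r$. Combining it with (8) and taking the supremum over $f$,
$$\mathcal Z(X)\le\mathcal Z(S)+\frac{V^2}{2R}+\ell s+Vr+\tfrac12H\ell+\big(H+\tfrac32s\big)\Gamma+\Gamma_3.$$

If $\ell>0$, take $r=\sqrt\ell$ and $R=V/\sqrt\ell$, so that $H=4V/\sqrt\ell$. By (5) and $\ell s\le V\sqrt\ell$, the five middle terms sum to at most
$$\big(\tfrac12+1+1+2+\tfrac{11}2\kappa\big)V\sqrt\ell\le10\kappa V\sqrt\ell.$$
If $\ell=0$, then $\Gamma=0$, and we let $r\to0$ and $R\to\infty$. In both cases, Lemma 3.1(1) gives (7).

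**Part 3: The potential.** Put $A=s^3+\eta\sum_i\mathcal Z(a_i)$. We have $x^{3/2}\le sx=s^3-s\ell$. By the arithmetic–geometric mean inequality, $10\kappa\eta s^2\sqrt\ell\le\frac12s\ell+50\kappa^2\eta^2s^3$. Hence (7) implies
$$F(X)^{3/2}\le(1+50\kappa^2\eta^2)A-\tfrac12s\ell+\eta\Gamma_3.$$
If $s\ge2\kappa\eta$, then $\eta\Gamma_3\le\eta\kappa\ell\le s\ell/2$. If $s<2\kappa\eta$, then (5), Lemma 3.1(2) and $\eta\le1$ give
$$\eta\Gamma_3\le4\kappa^2\eta^2\cdot2\eta\Big(\sum_i\mathcal Z(a_i)+s^3\Big)\le8\kappa^2\eta^2A.$$
In either case $F(X)^{3/2}\le(1+58\kappa^2\eta^2)A$, and so
$$F(X)\le e^{40\kappa^2\eta^2}A^{2/3}.\tag{9}$$

**Part 4: The gain.** Write $x_i=v(X_i)$, $F_i=F(X_i)$, $\Phi=\sum_iF_i$ and $q=\max_iF_i/\Phi$. By Lemma 3.1(3),
$$x_i^{3/2}\le\frac{F_i^{3/2}}{1+\eta/(2L)}\le(1-3\varepsilon)F_i^{3/2}.$$
On the nonnegative orthant, $J(y)=(\sum_iy_i)^{3/2}-\sum_iy_i^{3/2}$ is nondecreasing in each coordinate and homogeneous of degree $3/2$. Since $\eta\mathcal Z(X_i)=F_i^{3/2}-x_i^{3/2}$,
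$$\theta^{-3}A=J(x_1,\dots,x_k)+\sum_iF_i^{3/2}\le\Phi^{3/2}-3\varepsilon J(F_1,\dots,F_k).$$
Moreover, $J(F_1,\dots,F_k)\ge\Phi^{3/2}(1-\sqrt q)\ge\Phi^{3/2}(1-q)/2$. Using $(1-z)^{2/3}\le1-2z/3$, we conclude that
$$A^{2/3}\le\theta^2\Phi\,\big(1-\varepsilon(1-q)\big).$$
Together with (9), this proves the lemma. ∎

## C Proofs of Theorems 3.3 and 3.4: The Memory Gap

### C.1 Arbitrary Trees

A leaf belief lies in $[-1,1]$, so Lemma 3.1(2) gives $F\le(5/2)^{2/3}<2$ there. A childless vertex of smaller depth has $F=0$. The right-hand side of (2) is monotone and homogeneous. By induction with Lemma 3.2, a vertex of height $j$ therefore satisfies
$$F(X_u)\le2\big(\theta^2e^{40\kappa^2\eta^2}\big)^jG_u.$$
The squared advantage is at most $v(X_o)\le F(X_o)$, which proves Theorem 3.3. ∎

### C.2 Growth of the Discounted Count

**Lemma C.1.** *Under Assumption 1, there is $c_1\in(0,d)$ such that $\mathbb EG_n^\varepsilon(T)\le2(d-c_1\varepsilon)^n$ for all $n$ and all $\varepsilon\in(0,1]$.*

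*Proof.* We may assume $p\le2$. Write $\alpha_n=\mathbb EG_n^\varepsilon$, $\beta_n=\|G_n^\varepsilon\|_p$ and $\nu=\|D\|_p$. Put
$$g=\tfrac12(d-d^{1/p})>0,\qquad K=1+\nu/g.$$
The variable $G_{n+1}^\varepsilon$ is obtained by applying (2) to $D$ independent copies $G_1,\dots,G_D$ of $G_n^\varepsilon$. We show that the first moment gains when $\beta_n/\alpha_n$ is moderate, and that the $p$-th moment gains when this ratio is large.

*The $p$-th moment.* We use a standard bound for branching sums. Subadditivity of $t\mapsto t^{p-1}$ gives
$$\Big(\sum_iG_i\Big)^p\le\sum_iG_i^p+\sum_iG_i\Big(\sum_{j\ne i}G_j\Big)^{p-1}.$$
By independence and Jensen's inequality, $\beta_{n+1}^p\le d\beta_n^p+\nu^p\alpha_n^p$. Hence
$$\beta_{n+1}\le d^{1/p}\beta_n+\nu\alpha_n=(d-g)\beta_n+(\nu\alpha_n-g\beta_n).\tag{10}$$

*The first moment.* We always have $\alpha_{n+1}\le d\alpha_n$. Suppose in addition that $\beta_n\le K\alpha_n$. Hölder's inequality gives $\alpha_n/2\le\beta_n\mathbb P(G_1\ge\alpha_n/2)^{1-1/p}$, so
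$$\mathbb E\min(G_1,G_2)\ge\tfrac12(2K)^{-2p/(p-1)}\alpha_n.$$
Group the children into $\lfloor D/2\rfloor$ disjoint pairs. The difference $\sum_iG_i-\max_iG_i$ is at least the sum of the minima of the pairs. Therefore
$$\alpha_{n+1}\le(d-\varepsilon\gamma)\alpha_n,\qquad\gamma=\tfrac12(2K)^{-2p/(p-1)}\,\mathbb E\lfloor D/2\rfloor.\tag{11}$$
Here $\gamma>0$ because $d>1$.

*Combining the two.* Let $\mu=\gamma/(\nu+g)\le1$. If $\beta_n>K\alpha_n$, the last bracket in (10) is at most $-g\alpha_n$. If $\beta_n\le K\alpha_n$, it is at most $\nu\alpha_n$, and (11) applies. Since $\mu\nu-\gamma=-\mu g$, both cases give
$$\alpha_{n+1}+\varepsilon\mu\beta_{n+1}\le(d-\varepsilon\mu g)\alpha_n+\varepsilon\mu(d-g)\beta_n\le(d-\varepsilon\mu g)(\alpha_n+\varepsilon\mu\beta_n).$$
As $\alpha_0=\beta_0=1$, the lemma follows with $c_1=\mu g$. ∎

### C.3 Choosing the Parameters

Assume $\lambda\le\sqrt d$, so that $\kappa\le\kappa_0:=1/(1-d^{-1/4})$. Take $\eta=c_1/(720\,d\kappa_0^2L)\le1$. Theorem 3.3 and Lemma C.1 give
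$$\mathbb E\big[\operatorname{adv}_n(T)^2\big]\le4\lambda^n\exp\Big(n\Big[40\kappa_0^2\eta^2-\frac{c_1\eta}{9dL}\Big]\Big)=4\big(\lambda e^{-c_2/L^2}\big)^n,$$
where $c_2=c_1^2/(12960\,d^2\kappa_0^2)$. Theorem 3.4 follows with $c=\min\{c_2,\sqrt d-1\}$. ∎

## D Proof of Theorem 4.1: Quantized Updates

By Assumption 1, we can fix $r\in(2,3]$ with $\mathbb ED^{r/2}<\infty$. We use a form of the quantization bound of Pierce (1970), and include its proof.

**Lemma D.1.** *There is $C_r<\infty$ such that, for every $L\ge2$, every real variable $Y$ with $\|Y\|_r<\infty$ can be rounded to at most $L$ points with mean squared error at most $C_r\|Y\|_r^2/L^2$.*

*Proof.* Normalize $\|Y\|_r=1$. Let $\beta=2/(r-2)\ge2$ and $m=\lfloor L/2\rfloor\ge L/3$. Use the points $\pm((m/j)^\beta-1)$ for $1\le j\le m$. Given $y$, put $z=1+|y|$, $t=mz^{-1/\beta}$ and $j=\lceil t\rceil$. The $j$-th point with the sign of $y$ is at distance
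$$z\big(1-(t/j)^\beta\big)\le\beta z/t=\beta z^{r/2}/m$$
from $y$. Since $\mathbb E(1+|Y|)^r\le8$, we may take $C_r=72\beta^2$. ∎

**Parameters.** Let $\theta_1=d^{-2/(r+2)}$, so that $d\theta_1^r<1<d\theta_1^2$. Fix $\rho\in(d\theta_1^r,1)$, and put
$$K=\frac{3\,\mathbb ED^{r/2}}{1-\rho}\ge1,\qquad C_0=C_rK+2.$$
Choose $L_0$ with $1+C_0/L_0^2\le d\theta_1^2$, and let $C=\max\{C_0,dL_0^2\}$. For $L<L_0$ the theorem is vacuous, because $\lambda\le d$. For $L\ge L_0$, dilution lets us assume that $\lambda=1+C_0/L^2$, and hence that $\theta\le\theta_1$.

Call a belief $X$ with variance $x>0$ *good* if $\mathbb E|X|^r\le Kx^{r/2}$. Dilution preserves this property. We show that a good belief of small variance can be turned, in one level, into a good belief of larger variance.

**The exact update.** Suppose that each child sends a message whose belief $X$ is good and has variance $x$. Let $B$ be the belief about the parent's spin given $D$ and these messages. Conditionally on $D$, it is the $\oplus$-sum of $D$ copies of $\theta X$. Put $V=D\theta^2x$. By (3), every partial $\oplus$-sum has variance at most $\min(1,V)$, and $\mathbb E[B^2\mid D]\ge(V-V^2)_+$. Hence
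$$\mathbb EB^2\ge\theta^2x\,\mathbb E\big[D(1-Dx)_+\big].\tag{12}$$

For independent centered $a,b$, Taylor's formula and subadditivity of $t\mapsto t^{r-2}$ give
$$\mathbb E|a+b|^r\le\mathbb E|a|^r+3v(a)^{r/2-1}v(b)+\mathbb E|b|^r.$$
For $h(y)=|y|^r$, we have $\chi(y)=(r-1)|y|^r$, so the error term in (4) is at most $2v(a)\mathbb E|b|^r$. Summing over the children and averaging over $D$,
$$\mathbb E|B|^r\le3x^{r/2}\,\mathbb ED^{r/2}+\theta^r\,\mathbb E\big[D(1+2\min(1,Dx))\big]\,\mathbb E|X|^r.\tag{13}$$

By dominated convergence in (12) and (13), there is $\xi\in(0,1)$, depending only on $L$ and the law of $D$, such that $x\le\xi$ implies
$$\mathbb EB^2\ge(\lambda-L^{-2})x,\qquad\mathbb E|B|^r\le\big(3\mathbb ED^{r/2}+\rho K\big)x^{r/2}=Kx^{r/2}.$$

**Rounding.** Let $M$ be the index of the point to which Lemma D.1 rounds $B$, and let $X'=\mathbb E[B\mid M]$. The conditional mean minimizes squared error, so
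$$v(X')=\mathbb EB^2-\mathbb E(B-X')^2\ge\big(\lambda-L^{-2}-C_rKL^{-2}\big)x=(1+L^{-2})x.$$
By Jensen's inequality, $\mathbb E|X'|^r\le Kx^{r/2}\le Kv(X')^{r/2}$. Thus $X'$ is good. If its variance exceeds $\xi$, we dilute it to variance $\xi$.

**Iteration.** The noisy spin at a leaf has belief $\pm\zeta$, which is good, and we dilute it if its variance exceeds $\xi$. The variance then grows by a factor of at least $1+L^{-2}$ per level until it reaches $\xi$, where it stays. Each rule depends only on the height and the degree. For all large $n$, the advantage is $\mathbb E|X_o|\ge\xi$. ∎

## E Proof of Theorem 4.2: One Bit

By monotonicity, we may assume $\theta<1$.

**Parameters.** Choose an integer $K$ such that $\bar d=\mathbb E\min(D,K)$ satisfies $\bar d\,\theta^{2p}>1$. In particular, $\theta\bar d>1$. Put
$$\gamma=\frac{\log\theta^{-2}}{\log\bar d}<\frac1p,\qquad c_0=\frac{\bar d-1}{4K}<1.$$
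The sequence $k\,\mathbb P(D\ge k)^\gamma$ is unbounded. Otherwise we would have $\mathbb P(D\ge k)=O(k^{-1/\gamma})$, and hence $\mathbb ED^p<\infty$. We can therefore fix $k$ such that $\pi=\mathbb P(D\ge k)$ satisfies
$$0<\pi\le c_0,\qquad k\pi^\gamma\ge\Big(\frac{8\bar d}{\theta c_0}\Big)^2.\tag{14}$$
Let $m\ge0$ be the largest integer with $\pi\bar d^{\,m}\le c_0$.

For a binary message, write $\mathbb P(M_u=1\mid\sigma_u=\pm1)=q\pm\Delta$, averaged over the subtree of $u$. Given a parent's spin and degree, its children send independent bits with mean $q\pm\theta\Delta$. We prove that every cycle starts with
$$q_0\le\pi,\qquad\Delta_0\ge\pi/4.\tag{15}$$
A leaf sends $1$ with probability $\pi$ if its spin is $+1$, and sends $0$ otherwise. This gives (15) for the first cycle.

**Relay levels.** Let $\Psi(y)=1-\mathbb E(1-y)^{\min(D,K)}$. One relay gives
$$q_{j+1}\pm\Delta_{j+1}=\Psi(q_j\pm\theta\Delta_j).$$
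On $[0,1]$, the function $\Psi$ is nondecreasing, with $\Psi(y)\le\bar dy$ and $\Psi'(y)\ge\bar d(1-Ky)$. Since $0\le\Delta_j\le q_j$,
$$q_{j+1}\le\bar d\,q_j,\qquad\Delta_{j+1}\ge\theta\bar d\,(1-2Kq_j)\,\Delta_j.$$
By the choice of $m$, we have $\sum_{j<m}2Kq_j\le2Kc_0/(\bar d-1)=1/2$. Consequently,
$$\Delta_j\ge(\theta\bar d)^j\,\pi/8\qquad(0\le j\le m).\tag{16}$$

**Vote level.** Maximality of $m$ gives $\pi\bar d^{\,m}>c_0/\bar d$, so $\Delta_m\ge\theta^mc_0/(8\bar d)$. Also $\theta^{2m}=\bar d^{-\gamma m}\ge\pi^\gamma$. By (14), it follows that $k\theta^2\Delta_m^2\ge1$.

At a vertex with at least $k$ children and spin $\pm1$, the number of ones among the first $k$ is binomial with parameters $k$ and $q_m\pm\theta\Delta_m$. The vertex sends $1$ if this number exceeds $kq_m$. By Chebyshev's inequality, the count falls on the wrong side with probability at most $1/(4k\theta^2\Delta_m^2)\le1/4$. All other vertices send $0$.

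The probability of sending $1$ thus lies in $[3\pi/4,\pi]$ given spin $+1$, and in $[0,\pi/4]$ given spin $-1$. This restores (15).

**The root.** By (15), (16) and $\theta\bar d>1$, we have $\Delta\ge\pi/8$ at every height. The estimate $\hat\sigma=2M_o-1$ has advantage $2\Delta\ge\pi/4$ for every $n$. ∎

## F Proof of Theorem 5.1: The Dichotomy

**First case.** The lower bound is Theorem 3.4. The upper bound is Theorem 4.1 when $1+C/L^2\le d$, and follows from $\theta_L^{\mathrm{obl}}\le1$ otherwise.

**Second case.** If $\theta>\theta_{\mathrm{KS}}$, there is $p>1$ with $d\theta^{2p}>1$. Since Assumption 1 fails, $\mathbb ED^p=\infty$, and Theorem 4.2 gives $\theta_L^{\mathrm{obl}}\le\theta$. Conversely, (3) gives $v(X_u)\le\theta^2\sum_iv(X_i)$ for every scheme. Hence $\mathbb E[\operatorname{adv}_n(T)^2]\le\lambda^n\to0$ when $\theta<\theta_{\mathrm{KS}}$.

**Individual trees.** We use the standard zero–one argument for inherited properties (Lyons & Peres, 2016). The sequence $\operatorname{adv}_n(T)$ is nonincreasing, because a leaf that knows $T$ can simulate one further level. Let $A(T)$ be its limit, so that $\mathbb EA(T)=\lim_n\mathbb E\operatorname{adv}_n(T)$.

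If $\theta<\theta_L^{\mathrm{aw}}$, then $A(T)=0$ almost surely. If $\theta>\theta_L^{\mathrm{aw}}$, then $z=\mathbb P(A(T)=0)<1$. The root can forward the message of any child, so $A(T)=0$ forces $A=0$ on the subtree of every child. Hence $z\le\mathbb Ez^D$. Together with $z<1$, this implies that $z$ is at most the extinction probability. Finite trees have $A=0$, so $A(T)>0$ for almost every infinite $T$.

Applying this to all rational $\theta$ and using monotonicity in $\theta$ completes the proof. ∎
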